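# Exact exponential rates for the solid angle of the doubly nonnegative cone and for spectral confinement of log-concave Wigner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Splitting methods for semidefinite programming with nonnegative constraints treat the eigenvalues and the entries of a matrix separately. We show that, for volumes on the exponential scale, the two interact only through their means and variances. For a Wigner matrix with zero diagonal and any log-concave entry density, we find the exact rate, at speed $n^2$, of the probability that the spectrum lies in a given interval around zero, under a Slater-type condition. As a consequence, the solid angle of the $n\times n$ doubly nonnegative cone is $\exp(-(c_*+o(1))n^2/2)$, with an explicit constant $c_*\approx0.977$. For smooth, strongly log-concave entries of variance one, we also show that the local large deviation rate of the spectral measure equals the Gaussian rate at all standardized laws with a smooth, sufficiently convex potential.

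**Keywords** Doubly nonnegative cone · Solid angle · Wigner matrices · Large deviations · Log-concavity · KKT conditions

**Mathematics Subject Classification** 90C22 · 52A23 · 60B20 · 60F10

## 1 Introduction

A convex quadratic semidefinite program with nonnegative constraints has the form

$$\min\ \tfrac12\langle X,\varphi(X)\rangle+\langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\in\mathcal D^n:=\mathcal S^n_+\cap\mathcal N^n. \tag{1}$$

Here $\mathcal S^n_+$ and $\mathcal N^n$ are the positive semidefinite and the entrywise nonnegative cones in the space $\mathcal S^n$ of symmetric matrices. Each cone is simple in its own coordinates, and first-order methods exploit this [1,2,3]. In particular, Chang, Bai, Liu and Deng [1] keep one copy of $X$ for each cone and couple the copies by a linear equation. Their splitting raises a geometric question: how strongly do the two constraints interact, and how much of $\mathcal S^n_+$ survives nonnegativity?

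The basic measure of size is the solid angle $\omega$, the fraction of the Frobenius unit sphere that a cone occupies. It is the top conic intrinsic volume, and intrinsic volumes govern conic programs with random data [4]. With $N=n(n-1)/2$, independence of Gaussian entries gives $\omega(\mathcal N^n)=2^{-N-n}$. The joint eigenvalue density gives $\omega(\mathcal S^n_+)=3^{-N/2+o(N)}$ [5,6]. Neither argument applies to the intersection. Klep, Štrekelj and Zalar [7] found the volume radius of an affine section of $\mathcal D^n$, in a different normalization and up to constant factors.

The obstacle is well known in random matrix theory. Conditioning on nonnegativity produces a Wigner matrix with half-normal entries, and we need the probability of an event that moves a positive fraction of its eigenvalues. For Gaussian entries, such probabilities follow from the large deviation principle of Ben Arous and Guionnet [5]. For other entries, the known results include concentration bounds at speed $n^2$ [8], a principle at a slower speed for heavy tails [9], and principles at speed $n$ for the largest eigenvalue [10]. The speed $n^2$ problem is discussed as open in [11], and we know of no earlier exact rate at this speed for dense non-Gaussian Wigner matrices. Related results describe cumulants of traces of each fixed order [12] and the typical value of one random semidefinite program [13].

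We prove the following.

- (1). Let $X$ have zero diagonal and entries $x_{ij}/\sqrt n$, where the $x_{ij}$, $i<j$, are independent with a log-concave density $\pi$. Let $\Lambda$ be a closed interval with $0$ in its interior, whose recession cone $\Lambda_\infty$ meets the interior of the support of $\pi$. Then (Theorem 4)
$$-\frac1N\log\mathbb P(\operatorname{spec}X\subset\Lambda)\ \longrightarrow\ \min_{\mu,\nu}\ \{D(\mu)+\mathrm{KL}(\nu|\pi)\}.$$
Here $\mu$ is a centered law on $\Lambda$, $\nu$ has its mean in $\Lambda_\infty$, and $D$ is the free entropy deficit (2). The only coupling is $\operatorname{Var}\mu=\operatorname{Var}\nu$.
- (2). The limit of $\omega(\mathcal D^n)^{1/N}$ exists and is given by an explicit minimization in two real variables (Theorem 5).
- (3). For smooth, strongly log-concave entries, we compute the Laplace transform at speed $n^2$ of smooth linear eigenvalue statistics, including mildly nonconvex ones (Theorem 3). This gives a local large deviation rate that is independent of the entry law (Corollary 1).

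Matching two scalar models through their variances is familiar from the expectation consistent approximation [14]. Our proof combines the cavity method with loop equations. Its probabilistic step is in the spirit of second order Poincaré inequalities [15]. Its variational step uses displacement convexity [16] and was suggested by the (B)-theorem [17].

Section 2 collects the tools. Section 3 introduces a smooth reformulation and derives its limiting KKT conditions. Section 4 shows that these conditions imply global optimality. Section 5 proves the limit theorems, Section 6 treats $\mathcal D^n$, and Section 7 concludes.

## 2 Preliminaries

From now on, $C$ and $c$ denote positive constants independent of $n$. For $x=(x_{ij})_{i<j}\in\mathbb R^N$, let $\bar x$ be the average coordinate. Let $X=X(x)\in\mathcal S^n$ have zero diagonal and $X_{ij}=x_{ij}/\sqrt n$. We write $J$ for the all-ones matrix, $\mu_A$ for the empirical eigenvalue law of $A$, and $\|A\|_n=n^{-1/2}\|A\|_F$.

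A density and its law share one symbol, and $\mu(f)=\int f\,d\mu$. The Wasserstein distances are $d_1$ and $d_2$. The divided difference is $f[y,z]=(f(y)-f(z))/(y-z)$, with $f[y,y]=f'(y)$. For laws of finite positive variance, put $h(\nu)=-\int\nu\log\nu$ (or $-\infty$ if there is no density), and

$$\Sigma(\mu)=\iint\log|y-z|\,d\mu\,d\mu,\qquad D(\mu)=\tfrac12\log\operatorname{Var}\mu-\tfrac14-\Sigma(\mu). \tag{2}$$

A pair $(\mu,\nu)$ is *admissible* if $\mu$ has mean zero and both laws have the same variance $q\in(0,\infty)$. The mean of $\nu$ is denoted by $m$.

We use the following standard facts.

- **(F1)** Marginals of log-concave functions are log-concave. Strong log-concavity is preserved with the same constant [18].
- **(F2)** Under a law proportional to $e^{-U}$ with $\nabla^2U\succeq\kappa_0I$, we have $\|F-\mathbb EF\|_p\le C\sqrt{p/\kappa_0}\,\||\nabla F|\|_p$ for $p\ge2$ [19,20].
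- **(F3)** For log-concave densities on $\mathbb R$, a bound on the first absolute moment bounds the second moment. If the entropies are also bounded below, the densities have a common envelope $Ce^{-c|t|}$, and every sequence of them has an almost everywhere convergent subsequence [21,22].
- **(F4)** $\Sigma$ is concave on compactly supported laws. It is upper semicontinuous under weak convergence with bounded second moments. Moreover $D\ge0$, with equality exactly for semicircle laws [5].
- **(F5)** The ball $\{\|A\|_n\le\delta\}$ is covered by $\exp(Cn^2\delta^2/\varepsilon^2)$ operator-norm balls of radius $\varepsilon$ centered in it. This is the dual Sudakov inequality [23].

Call $f$ a *test function* if $f'\in C_c^\infty(\mathbb R)$. Such a function is bounded.

**Lemma 1** *For a test function $f$ and $k\ge1$, the $k$-th derivative of $A\mapsto f(A)$ satisfies*
$$\|\mathrm D^kf(A)[B_1,\dots,B_k]\|_F\le C_{f,k}\prod_i\|B_i\|_F .$$

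*Proof.* Write $f'(y)=\int e^{i\xi y}g(\xi)\,d\xi$ with $g$ rapidly decreasing. By Duhamel's formula, the $k$-th derivative of $e^{i\xi A}$ has norm at most $|\xi|^k$. Hence $C_{f,k}=\int|\xi|^{k-1}|g|$ works. □

## 3 Smooth Reformulation and Its KKT Conditions

We first replace the constraints by penalties.

**Assumption 1** *The functions $V,W,P:\mathbb R\to\mathbb R$ are smooth. Both $V''$ and $P''$ have compact support, and $P$ is convex. Each derivative of $W$ of order at least two is bounded. Finally, $W''\ge\kappa$ and $V''\ge-\kappa'$, where $0\le\kappa'<\kappa$.*

Define
$$U(x)=\frac n2\operatorname{tr}V(X)+\sum_{i<j}W(x_{ij})+NP(\bar x),\qquad Z_n=\int e^{-U}dx,\qquad Q_n=e^{-U}/Z_n .$$
The term $P$ is needed because a nonzero mean creates one eigenvalue of order $\sqrt n$, which the limiting spectral law does not detect.

Put $\kappa_0=\kappa-\kappa'$. The derivative of $A\mapsto f(A)$ on $\mathcal S^n$ has eigenvalues $f[y_i,y_j]$, $i\le j$, where the $y_i$ are the eigenvalues of $A$. Since $\|X(u)\|_F^2=2|u|^2/n$, this fact and Lemma 1 give

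$$\kappa_0I\preceq\nabla^2U\preceq CI,\qquad |\nabla^3U[u,v,w]|\le C|u||v|\big(n^{-1/2}|w|+|w|_\infty\big). \tag{3}$$

### 3.1 Vanishing of third moments

The term $|w|_\infty$ in (3) comes from the non-Gaussian entries. The next lemma controls it by symmetry.

**Lemma 2** *Let $U$ satisfy (3) on $\mathbb R^M$, where $M\le n^2$. Let $|\nabla F|\le C$ and $\|\nabla^2F\|_{\rm op}\le Cn^{-1/2}$. Suppose that $U$ and $F$ are smooth with bounded higher derivatives. Suppose also that both are invariant under a group of coordinate permutations whose orbits all have at least $n-2$ elements. Then, under the law proportional to $e^{-U}$,*
$$|\mathbb E(F-\mathbb EF)^3|\le\varepsilon_n,$$
*where $\varepsilon_n\to0$ depends only on $n$, $\kappa_0$ and $C$.*

*Proof.* Let $dY_r=-\nabla U(Y_r)dr+\sqrt2\,dB_r$ with $Y_0=y$, and let $L$ be the generator. Put $F_s(y)=\mathbb E_yF(Y_s)$. The Jacobian $K_r=\partial Y_r/\partial y$ solves $\dot K_r=-\nabla^2U(Y_r)K_r$. Therefore $\|K_r\|_{\rm op}\le e^{-\kappa_0r}$ and $|\nabla F_s|\le Ce^{-\kappa_0s}$.

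Differentiating $\partial_sF_s=LF_s$ twice gives
$$(\partial_s-L)\nabla^2F_s=-\nabla^2U\,\nabla^2F_s-\nabla^2F_s\,\nabla^2U-\nabla^3U[\cdot,\cdot,\nabla F_s].$$
Itô's formula for $K_r^T\nabla^2F_{s-r}(Y_r)K_r$ then yields
$$\nabla^2F_s(y)=\mathbb E_y\Big[K_s^T\nabla^2F(Y_s)K_s-\int_0^sK_r^T\,\nabla^3U(Y_r)[\cdot,\cdot,\nabla F_{s-r}(Y_r)]\,K_r\,dr\Big].$$

Let $p=2+\log n$. Let $a(s)$ and $b(s)$ be the $L^p$ norms of $\|\nabla^2F_s\|_{\rm op}$ and $|\nabla F_s|_\infty$ under the stationary law. By (3) and stationarity,
$$a(s)\le Cn^{-1/2}+C\int_0^sb(r)\,dr .$$
The vector $\mathbb E\nabla F_s$ has bounded length and is constant on orbits, so its coordinates are $O(n^{-1/2})$. Apply (F2) to each partial derivative $\partial_eF_s$. Since $M^{1/p}\le C$,
$$b(s)\le M^{1/p}\max_e\|\partial_eF_s\|_p\le Cn^{-1/2}+C\sqrt p\,a(s).$$
Gronwall's inequality gives $a(s)\le Cn^{-1/2}e^{Cs\sqrt p}$, which tends to zero for each fixed $s$.

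We may assume $\mathbb EF=0$. The semigroup covariance identity gives
$$\mathbb EF^3=\operatorname{Cov}(F^2,F)=2\int_0^\infty\operatorname{Cov}(F,\nabla F\cdot\nabla F_s)\,ds .$$
By (F2) with exponent two, the integrand is at most $C\min\{e^{-\kappa_0s},\,n^{-1/2}+a(s)\}$ in absolute value. Dominated convergence finishes the proof. □

### 3.2 Conditioning on one entry

For a test function $f$, put $F_f=\sqrt n\,f(X)_{12}$. Then
$$\partial_{12}U=W'(x_{12})+H,\qquad H:=F_{V'}+P'(\bar x).$$

**Lemma 3** *Let $F=F_f$ or $F=H$, and let $M_F(t)=\mathbb E_{Q_n}[F\mid x_{12}=t]$. Then $\sup|M_F'|\le C$ and $\sup|M_F''|\to0$.*

*Proof.* By Lemma 1, $F$ and $H$ have bounded gradients and Hessians of norm $O(n^{-1/2})$. Let a subscript $t$ denote conditioning on $x_{12}=t$. Differentiation gives
$$M_F'=\mathbb E_t\partial_{12}F-\operatorname{Cov}_t(F,H),$$
$$M_F''=\mathbb E_t\partial_{12}^2F-2\operatorname{Cov}_t(\partial_{12}F,H)-\operatorname{Cov}_t(F,\partial_{12}H)+\mathbb E_t(F-\mathbb E_tF)(H-\mathbb E_tH)^2 .$$
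By (F2), $M_F'$ is bounded and the first three terms of $M_F''$ are $O(n^{-1/2})$.

The conditional law, $F$ and $H$ are invariant under permutations of the indices $3,\dots,n$. For $n\ge5$, every orbit on the remaining coordinates has at least $n-2$ elements. Lemma 2 thus applies to $F$, $F+H$ and $F-H$, uniformly in $t$. By polarization, the last term tends to zero. □

### 3.3 The limiting system

For an admissible pair, define
$$\mathcal E(\mu,\nu)=D(\mu)+\mu(V)+\nu(W)-h(\nu)+P(m).$$
We call an admissible pair a *KKT pair* if there are $\beta,\gamma\in\mathbb R$ with $(\beta+\gamma)q=1$ such that

$$-(\log\nu)'(t)=W'(t)+P'(m)+\beta(t-m), \tag{4}$$

$$\iint f[y,z]\,d\mu\,d\mu=\mu(\sigma f),\qquad \sigma(y):=V'(y)-\mu(V')+\gamma y, \tag{5}$$

for every $f\in C^1$ with bounded derivative.

**Theorem 1** *Let Assumption 1 hold. Every subsequence has a further subsequence along which, under $Q_n$, $\mu_X\to\mu$ in $d_1$ in probability, and the law of $x_{12}$ tends to $\nu$ weakly and with all moments. The limit $(\mu,\nu)$ is a KKT pair.*

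*Proof.* Integration by parts gives $N=\mathbb E\langle\nabla U,x\rangle$, and $|\nabla U(0)|\le C\sqrt N$. Strong convexity then gives $\mathbb Ex_{12}^2\le C$, and hence $\mathbb E\|X\|_n^2\le C$. By (F2), $x_{12}$ is uniformly sub-Gaussian. Also by (F2), the variances of $\bar x$, $\mu_X(f)$ and $f(X)_{11}$ tend to zero for each test function $f$. The asserted subsequential limits therefore exist, and $\mu$ is centered because $\operatorname{tr}X=0$.

Since $|\sum_{i\ne j}f(X)_{ij}|\le2n\|f\|_\infty$, symmetry gives $\mathbb EF_f\to0$. Thus $\mathbb EH\to P'(m)$. By Lemma 3, along a further subsequence, $M_H(t)\to P'(m)+\beta(t-m)$ locally uniformly, for some $\beta$. The density of $x_{12}$ has logarithmic derivative $-W'-M_H$. This proves (4), and shows that $q:=\operatorname{Var}\nu>0$.

For continuous $g$ of at most linear growth, Lemma 3 also gives
$$\mathbb E[g(x_{12})F_f]=M_{F_f}'(m)\operatorname{Cov}_\nu(g,t)+o(1).$$
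When $g(t)=t$, the left side equals $\mathbb E\operatorname{tr}(Xf(X))/(n-1)$, which tends to $\mu(yf)$. We obtain the decoupling identity

$$\mathbb E[g(x_{12})F_f]\ \longrightarrow\ \frac{\operatorname{Cov}_\nu(g,t)\,\mu(yf)}{q}. \tag{6}$$

In particular, $\beta q=\lim\operatorname{Cov}(x_{12},H)=\mu(yV')$. Put $\gamma=\operatorname{Cov}_\nu(W',t)/q\ge\kappa$. Integrating (4) against $(t-m)\nu$ gives $(\beta+\gamma)q=1$.

Next, integrate by parts in $x_{12}$:
$$\mathbb E\,\partial_{12}F_f=\mathbb E\big[(W'(x_{12})+F_{V'}+P'(\bar x))F_f\big].$$
By symmetry, $N$ times the left side is the expected trace of $\mathrm Df(X)$ on $\mathcal S^n$, less $n$ bounded diagonal terms. So the left side tends to $\iint f[y,z]\,d\mu\,d\mu$. On the right, the first term tends to $\gamma\mu(yf)$ by (6), and the third tends to zero. The second equals
$$\frac1{n-1}\mathbb E\Big[\operatorname{tr}\big(V'(X)f(X)\big)-\sum_iV'(X)_{ii}f(X)_{ii}\Big]\ \longrightarrow\ \mu(V'f)-\mu(V')\mu(f).$$
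This proves (5) for test functions. Since $\mu$ has a finite second moment, dominated convergence extends (5) to the stated class.

Finally, $f(y)=y$ gives $1=\beta q+\gamma\operatorname{Var}\mu$. Hence $\operatorname{Var}\mu=q$, and the pair is admissible. □

## 4 Optimality of KKT Pairs

Minimizing $\mathcal E$ is not a convex problem, so sufficiency of the KKT conditions needs proof. Fix a KKT pair and set
$$V_0=V+\tfrac{\kappa'}2y^2,\quad W_0=W-\tfrac{\kappa'}2t^2,\quad P_0=P+\tfrac{\kappa'}2m^2,\quad \lambda_1=\gamma-\kappa',\quad\lambda_2=\beta+\kappa'.$$
These three functions are convex. Substituting them for $V,W,P$ leaves $\mathcal E$ unchanged on admissible pairs.

Equation (5) with $f(y)=y$ gives $\beta q=\mu(yV')\ge-\kappa'q$. Thus $\nu$ is strongly log-concave, and (4) gives $\gamma q=\operatorname{Cov}_\nu(W',t)\ge\kappa q$. Consequently

$$\lambda_1>0,\qquad\lambda_2\ge0,\qquad(\lambda_1+\lambda_2)q=1. \tag{7}$$

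We can also write

$$\sigma=w_1+\lambda_1y,\qquad-(\log\nu)'=w_2+\lambda_2(t-m), \tag{8}$$

where $w_1=V_0'-\mu(V_0')$ and $w_2=W_0'+P_0'(m)$. Both functions are nondecreasing, and $\mu(w_1)=\nu(w_2)=0$.

### 4.1 Properties

**Lemma 4** *The law $\mu$ has a bounded density, and its support is a compact interval. Equation (5) holds for all $f$ that are Lipschitz on this interval. Moreover $\mu(|y|^3)\le Cq^{3/2}$, with an absolute constant $C$.*

*Proof.* For $\zeta=\xi+i\eta$ with $\eta>0$, put $G(\zeta)=\int(\zeta-y)^{-1}d\mu$. Equation (5) gives
$$G^2-\sigma(\xi)G+R=0,\qquad R(\zeta)=\int\frac{\sigma(\xi)-\sigma(y)}{\zeta-y}\,d\mu,\qquad|R|\le\|\sigma'\|_\infty .$$
So $G$ is locally bounded up to the real axis, and $\mu$ has a density. As $\eta\downarrow0$, $R$ tends to the real Lipschitz function $R(\xi)=\int\sigma[\xi,y]\,d\mu$. The density is therefore $(2\pi)^{-1}\sqrt{(4R-\sigma^2)_+}$. It is Hölder continuous, and it has compact support because $\sigma'\ge\lambda_1$.

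It follows that $G$ extends continuously to the axis, with $2\operatorname{Re}G=\sigma$ on the support. Across a gap in the support, $G$ would decrease while $\sigma$ increases. Hence there is no gap. Mollification extends (5) to Lipschitz functions.

Let $\ell=3\sqrt q$ and $f(y)=(2\ell-|y-\ell|)_+$. Since $\mu([-\ell,\ell])\ge8/9$, the left side of (5) is at least $2(8/9)^2-1>1/2$. This forces $\sigma(3\ell)\ge1/(4\ell)$. Now take $f(y)=(y-3\ell)_+^3$, for which $f[y,z]\le3(y^2+z^2)$. Then (5) gives $\mu(f)\le24\ell q$. The left tail is treated in the same way. □

**Lemma 5** *For every Lipschitz function $\psi$,*
$$\lambda_1\mu(y\psi)\le\iint\psi[y,z]_+\,d\mu\,d\mu,\qquad\lambda_2\operatorname{Cov}_\nu(t,\psi)\le\int(\psi')_+\,d\nu .$$

*Proof.* Let $k(t)=\int_t^\infty(u-m)\,d\nu(u)\ge0$. By (8),
$$\lambda_2k(t)=\nu(t)-\int_t^\infty w_2\,d\nu\le\nu(t).$$
Since $\operatorname{Cov}_\nu(t,\psi)=\int\psi'k\,dt$, the second inequality follows.

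For the first, let $\bar\psi$ be the isotonic regression of $\psi$ in $L^2(\mu)$. In quantile coordinates, $\bar\psi$ is the slope of the greatest convex minorant of the primitive of $\psi$. Let $B_j$ be the intervals on which the minorant lies strictly below the primitive. The construction has three consequences:

- $\bar\psi$ is nondecreasing, is constant on each $B_j$, and equals $\psi$ elsewhere in the interior of the support.
- $\bar\psi=\psi$ at each endpoint of $B_j$ interior to the support, because the primitive is $C^1$. In particular, $\bar\psi$ is Lipschitz.
- The integral of $\psi-\bar\psi$ over an initial segment of $B_j$ is nonnegative, and over $B_j$ it is zero. Hence $\int_{B_j}(\psi-\bar\psi)g\,d\mu\ge0$ for nonincreasing $g$, whenever the integral converges absolutely.

Taking $g=-y$ gives $\mu(y\psi)\le\mu(y\bar\psi)$. Also $\mu(w_1\bar\psi)\ge0$, because both functions are nondecreasing and $\mu(w_1)=0$. So (5) and (8) give
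$$\lambda_1\mu(y\psi)\le\iint\bar\psi[y,z]\,d\mu\,d\mu .$$

Let $\Omega$ be the set of pairs $(y,z)$ that do not lie in a common $B_j$. Then
$$\iint_\Omega\psi[y,z]\,d\mu\,d\mu=\iint\bar\psi[y,z]\,d\mu\,d\mu+2\sum_j\int_{B_j}(\psi-\bar\psi)g_j\,d\mu,\qquad g_j(y)=\int_{z\notin B_j}\frac{d\mu(z)}{y-z}.$$
The sum converges absolutely, since $|\psi(y)-\bar\psi(y)|\le\operatorname{Lip}(\psi)|y-z|$ for $y\in B_j$ and $\mu$-almost every $z\notin B_j$. Each $g_j$ is nonincreasing on $B_j$, so the sum is nonnegative. The left side is at most $\iint\psi[y,z]_+\,d\mu\,d\mu$. □

### 4.2 Sufficiency

**Theorem 2** *Under Assumption 1, a KKT pair is the unique minimizer of $\mathcal E$ over admissible pairs.*

*Proof.* Let $(\tilde\mu,\tilde\nu)$ be admissible with finite $\mathcal E$. Write its variance as $r^2q$ with $r>0$, and let $\tilde m$ be the mean of $\tilde\nu$. Let $T_1$ and $T_2$ be the nondecreasing maps that send $\mu$ to $\tilde\mu$ and $\nu$ to $\tilde\nu$. Put
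$$c_1=\mu(yT_1)/q,\qquad c_2=\operatorname{Cov}_\nu(t,T_2)/q.$$
Then $0<c_1,c_2\le r$. We claim that

$$\tilde\mu(V_0)-\mu(V_0)-\Sigma(\tilde\mu)+\Sigma(\mu)\ge-\lambda_1q\log c_1, \tag{9}$$

$$\tilde\nu(W_0)-\nu(W_0)+P_0(\tilde m)-P_0(m)-h(\tilde\nu)+h(\nu)\ge-\lambda_2q\log c_2+\tfrac{\kappa_0}2d_2(\nu,\tilde\nu)^2. \tag{10}$$

Each inequality involves only one of the two laws, and it suffices to prove it when $T_i$ is Lipschitz. Indeed, condition the target law on $[-k,k]$ and mix in the uniform law on this interval with weight $k^{-3}$. In the case of $\tilde\mu$, also recenter. The resulting transport maps are Lipschitz, and the new laws converge in $d_2$. By concavity, the lower limit of their $\Sigma$, or of their $h$, is at least that of the target.

Let $\phi(u)=u-1-\log u$. It has the representation
$$\phi(u)=\int_1^\infty(u-\theta)_+\frac{d\theta}{\theta^2}+\int_0^1(\theta-u)_+\frac{d\theta}{\theta^2}.$$
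Apply Lemma 5 to $\psi=\pm(T_i-\theta\,\mathrm{id})$ and integrate in $\theta$. This gives

$$\iint\phi(T_1[y,z])\,d\mu\,d\mu\ge\lambda_1q\,\phi(c_1),\qquad\int\phi(T_2')\,d\nu\ge\lambda_2q\,\phi(c_2). \tag{11}$$

By convexity of $V_0$, and then by (5) and (8), the left side of (9) is at least
$$\mu\big(w_1(T_1-y)\big)-\iint\log T_1[y,z]\,d\mu\,d\mu=\iint\phi(T_1[y,z])\,d\mu\,d\mu-\lambda_1q(c_1-1).$$
Now (11) proves (9).

For (10), use $h(\tilde\nu)-h(\nu)=\nu(\log T_2')$, the convexity of $P_0$, and $W_0''\ge\kappa_0$. After an integration by parts using (8), the left side is at least
$$\nu(\phi(T_2'))-\lambda_2q(c_2-1)+\tfrac{\kappa_0}2d_2(\nu,\tilde\nu)^2 .$$
Again (11) applies.

The variance term of $D$ changes by $\log r$. Adding (9) and (10) and using (7), we get
$$\mathcal E(\tilde\mu,\tilde\nu)-\mathcal E(\mu,\nu)\ge\lambda_1q\log\frac r{c_1}+\lambda_2q\log\frac r{c_2}+\frac{\kappa_0}2d_2(\nu,\tilde\nu)^2\ge0 .$$
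Equality forces $\tilde\nu=\nu$ and $c_1=r=1$. Then $d_2(\mu,\tilde\mu)^2=q(1+r^2-2c_1)=0$. □

## 5 Convergence Analysis

### 5.1 Smooth penalties

**Theorem 3** *Under Assumption 1, $\mathcal E$ has a unique admissible minimizer $(\mu,\nu)$. It is a KKT pair, the limits in Theorem 1 hold along the full sequence, and*
$$-\frac1N\log Z_n\ \longrightarrow\ \mathcal E(\mu,\nu).$$

*Proof.* Theorems 1 and 2 give everything except the last limit. Replace $(V,P)$ by $(\theta V,\theta P)$, where $0\le\theta\le1$. Let $e_n(\theta)$ be the corresponding value of $-N^{-1}\log Z_n$. Let $e(\theta)$ be the corresponding minimum, attained at $(\mu_\theta,\nu_\theta)$.

By (F4) and the Gibbs variational principle, $e(0)=-\log\int e^{-W}=e_n(0)$. Moreover,
$$e_n'(\theta)=\frac n{n-1}\mathbb E\mu_X(V)+\mathbb EP(\bar x)\ \longrightarrow\ \mu_\theta(V)+P(m_\theta),$$
and these derivatives are uniformly bounded. The limit is a supergradient at $\theta$ of the concave function $e$. Integrating over $[0,1]$ gives $e_n(1)\to e(1)$. □

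From now on, $\mathbb P$ is the law under which the $x_{ij}$ are independent with density $\pi=e^{-W}$.

**Corollary 1** *Let $\pi$ have variance one, with $W$ as in Assumption 1. Let $\mu$ have mean zero, variance one, and support in a compact interval. Suppose that $\iint f[y,z]\,d\mu\,d\mu=\mu(\sigma f)$ for all $f\in C^1$, where $\sigma$ is smooth and $\sigma'>1-\kappa$ on that interval. Then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \Big|\frac1N\log\mathbb P\big(d_1(\mu_X,\mu)<\varepsilon\big)+D(\mu)\Big|=0 .$$

*Proof.* Take $P=0$, and choose $V$ satisfying Assumption 1 with $V'(y)=\sigma(y)-y$ on the interval. Then $(\mu,\pi)$ is a KKT pair with $\beta=0$ and $\gamma=1$. By Theorem 3, $-N^{-1}\log Z_n\to D(\mu)+\mu(V)$, and the event has $Q_n$-probability tending to one. On the event,
$$d\mathbb P/dQ_n=Z_n\exp\big(\tfrac{n^2}2(\mu(V)+O(\varepsilon))\big).$$
The result follows. □

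**Remark 1** The semicircle law has $\sigma(y)=y$. Corollary 1 therefore covers the standardized equilibrium measures of all smooth potentials that are $C^2$-close to $y^2/2$. At these laws, $D$ is the Gaussian rate function of [5].

### 5.2 Hard constraints

**Assumption 2** *The density $\pi=e^{-W}$ is log-concave, with $W:\mathbb R\to(-\infty,+\infty]$ lower semicontinuous. The closed interval $\Lambda$, possibly unbounded, has $0$ in its interior. Its recession cone $\Lambda_\infty$ contains a point $t_0$ of the interior of the support of $\pi$.*

Let $\mathcal K=\{A\in\mathcal S^n:\operatorname{spec}A\subset\Lambda\}$. This set is convex, and $\mathcal K+tJ\subset\mathcal K$ for $t\in\Lambda_\infty$.

Penalties only produce matrices with a small Frobenius residual, which is also what the stopping test in [1] measures. The next lemma shows that allowing this residual has little effect on the exponential rate.

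**Lemma 6** *Under Assumption 2, there is $C$ such that, for all small $\delta>0$ and all large $n$,*
$$\mathbb P\big(\operatorname{dist}_{\|\cdot\|_n}(X,\mathcal K)\le\delta\big)\le e^{C\sqrt\delta N}\,\mathbb P(X\in\mathcal K).$$

*Proof.* For $A\in\mathcal S^n$, put
$$\Psi(A)=\mathbb P\big(\operatorname{spec}(X-A)\subset\Lambda+[-\sqrt\delta,\sqrt\delta]\big).$$
By (F5), the probability to be bounded is at most $e^{C\delta N}\Psi(A)$ for some $A$ with $\|A\|_n\le\delta$.

The function $\Psi$ is log-concave by (F1), and it is invariant under simultaneous permutations of rows and columns. Averaging $A$ over these permutations therefore does not decrease $\Psi$. The average has the form $aI+b(J-I)/\sqrt n$, with $|a|\le\delta$ and $|b|\le2\delta$. Hence $\Psi(A)\le\mathbb P(\mathcal B)$, where
$$\mathcal B=\big\{x:\operatorname{spec}X(x-b\mathbf 1)\subset\Lambda+[-2\sqrt\delta,2\sqrt\delta]\big\}.$$

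Choose $\ell>0$ with $[-\ell,\ell]\subset\Lambda$, and put $\eta=3\sqrt\delta/\ell$. Consider the map
$$x\ \mapsto\ x'=(1-\eta)(x-b\mathbf 1)+\eta t_0\mathbf 1 .$$
We have $(1-\eta)\Lambda+[-3\sqrt\delta,3\sqrt\delta]\subset\Lambda$ and $t_0\in\Lambda_\infty$. So, for large $n$, $X(x')\in\mathcal K$ whenever $x\in\mathcal B$.

We can also write $x'=(1-\eta)x+\eta t_1\mathbf 1$ with $|t_1-t_0|\le C\sqrt\delta$. The function $W$ is convex, bounded below, and bounded near $t_0$. Therefore $W(x'_{ij})\le W(x_{ij})+C\eta$. The Jacobian of the map is $(1-\eta)^N$, so $\mathbb P(X\in\mathcal K)\ge e^{-C\eta N}\mathbb P(\mathcal B)$. □

**Theorem 4** *Under Assumption 2,*

$$\lim_{n\to\infty}-\frac1N\log\mathbb P(\operatorname{spec}X\subset\Lambda)=\mathcal I:=\min\ \{D(\mu)+\mathrm{KL}(\nu|\pi)\}<\infty. \tag{12}$$

*The minimum is over admissible pairs with $\mu(\Lambda)=1$ and $m\in\Lambda_\infty$.*

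*Proof.* Define $\mathcal I$ first as an infimum. A narrow uniform law centered at $t_0$, paired with the matching semicircle law, shows that $\mathcal I<\infty$.

*Step 1: approximation.* Let $\chi\ge0$ be a smooth convex function equal to $(u-1)_+$ outside $[1/2,3/2]$. Put
$$V_k=\chi(k\operatorname{dist}(\cdot,\Lambda)),\qquad P_k=\chi(k\operatorname{dist}(\cdot,\Lambda_\infty)).$$
Take maxima of finitely many affine minorants of $W$, mollify them, and lower them slightly. This produces smooth convex functions $W_k\to W$ pointwise, with $W_k''$ compactly supported and $c|t|-C\le W_k\le W$.

The triple $(V_k,\,W_k+t^2/(2k),\,P_k)$ satisfies Assumption 1. Denote its partition function, law, minimum and minimizer by $Z_{n,k}$, $Q_{n,k}$, $\mathcal I_k$ and $(\mu_k,\nu_k)$. Testing with any pair allowed in (12) gives $\limsup_k\mathcal I_k\le\mathcal I$.

The terms $D(\mu_k)$, $\mu_k(V_k)$ and $P_k(m_k)$ are nonnegative. Also $h(\nu_k)\le\log(2e\,\nu_k(|t|))$. It follows that these three terms, as well as $\nu_k(|t|)$ and $-h(\nu_k)$, are bounded above. By (F3) and the third-moment bound in Lemma 4, along a subsequence,

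- $\nu_k\to\nu$ almost everywhere, under an envelope $Ce^{-c|t|}$;
- $\mu_k\to\mu$ in $d_2$.

The limit pair is admissible. The bounds on the penalties give $\mu(\Lambda)=1$ and $m\in\Lambda_\infty$. Dominated convergence gives $h(\nu_k)\to h(\nu)$, and Fatou's lemma gives $\liminf\nu_k(W_k)\ge\nu(W)$. With (F4),
$$\liminf_k\mathcal I_k\ge D(\mu)+\mathrm{KL}(\nu|\pi)\ge\mathcal I .$$
So $\mathcal I_k\to\mathcal I$ along this subsequence, and $(\mu,\nu)$ attains the minimum.

*Step 2: lower bound on the probability.* Fix $\delta>0$. We first move the entries into the interior $(t_-,t_+)$ of the support of $\pi$. Take a compact interval $[r_-,r_+]\subset(t_-,t_+)$ containing $t_0$, and let $\Theta$ be the identity on it. For $t>r_+$, put
$$\Theta(t)=r_++\ell_+\big(1-e^{-(t-r_+)/\ell_+}\big),\qquad\ell_+=\min\{1,(t_+-r_+)/2\}.$$
Define $\Theta$ symmetrically for $t<r_-$.

Then $\Theta$ is an increasing $C^1$ map, $W\circ\Theta$ is bounded, and $\log\Theta'$ grows at most linearly. On $(t_-,t_+)$ we have
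$$|\log\Theta'(t)|\le2+|t-t_0|,\qquad W(\Theta(t))\le\max\{W(t_0),W(t)\}.$$
By dominated convergence, we can choose $[r_-,r_+]$ so that
$$\nu\big((\Theta-t)^2\big)<\delta^2,\qquad\nu(W\circ\Theta-\log\Theta')<\nu(W)+\delta .$$

Let $x\sim Q_{n,k}$, and let $\tilde Q$ be the law of $\tilde x=(\Theta(x_{ij}))$. The entropy of $Q_{n,k}$ is at least $\log Z_{n,k}+N\,\mathbb EW_k(x_{12})$. Changing variables, we find for large fixed $k$ that

$$\limsup_n\frac1N\mathrm{KL}(\tilde Q|\mathbb P)\le\mathcal I_k-\nu_k(W_k)+\nu_k(W\circ\Theta-\log\Theta')\le\mathcal I+2\delta. \tag{13}$$

Let $Y=X(x-\bar x\mathbf 1)$. It differs from $X$ by a matrix of rank at most one and a vanishing multiple of $I$. Thus $\mu_Y\to\mu_k$ weakly in probability. By (F2), $\|Y\|_n^2\to\operatorname{Var}\nu_k=\operatorname{Var}\mu_k$, so the convergence holds in $d_2$.

For large fixed $k$, the following bounds therefore hold with probability tending to one, the last by (F2):
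$$\operatorname{dist}_{\|\cdot\|_n}(Y,\mathcal K)\le\delta,\qquad\|X-Y-mJ/\sqrt n\|_n\le\delta,\qquad\|X(\tilde x)-X\|_n\le\delta .$$
Since $m\in\Lambda_\infty$, the event $\mathcal G=\{\operatorname{dist}_{\|\cdot\|_n}(X,\mathcal K)\le3\delta\}$ satisfies $\tilde Q(\mathcal G)\to1$. The entropy inequality gives
$$-\log\mathbb P(\mathcal G)\le\frac{\mathrm{KL}(\tilde Q|\mathbb P)+\log2}{\tilde Q(\mathcal G)}.$$
Combine this with (13) and Lemma 6, and let $\delta\downarrow0$. We obtain $\limsup_n-N^{-1}\log\mathbb P(X\in\mathcal K)\le\mathcal I$.

*Step 3: upper bound on the probability.* Let $Q=\mathbb P(\cdot\mid X\in\mathcal K)$. By Step 2, $\mathrm{KL}(Q|\mathbb P)\le CN$. By superadditivity and symmetry, the law of $x_{12}$ under $Q$ has bounded relative entropy with respect to $\pi$. Since $\pi$ has an exponential moment, $\mathbb E_Q|x_{12}|\le C$. Then (F1) and (F3) give $\mathbb E_Qx_{12}^2\le C$.

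If $X\in\mathcal K$, then $\operatorname{tr}V_k(X)=0$. Also $(n-1)\bar x/\sqrt n=\mathbf 1^TX\mathbf 1/n\in\Lambda$, so $P_k(\bar x)=0$ for large $n$. Using $W_k\le W$ and Jensen's inequality,
$$Z_{n,k}\ge\mathbb P(X\in\mathcal K)\,\mathbb E_Qe^{-|x|^2/(2k)}\ge\mathbb P(X\in\mathcal K)\,e^{-CN/k}.$$
Hence $\liminf_n-N^{-1}\log\mathbb P(X\in\mathcal K)\ge\mathcal I_k-C/k$. Let $k\to\infty$ along the subsequence. □

## 6 Explicit Rates and Numerical Values

### 6.1 One semidefinite constraint

Let $d(\alpha)$ be the infimum of $D$ over laws on $[0,\infty)$ whose mean is $\alpha$ times their standard deviation.

**Lemma 7** *We have $d(\alpha)=0$ for $\alpha\ge2$, and $d(\alpha)=\frac14-\log\alpha$ for $0<\alpha\le1$. The range $1\le\alpha\le2$ is parametrized by $s\in[0,1]$:*
$$\alpha=\frac{1+s}{\sqrt{1+s-s^2}},\qquad d(\alpha)=\frac12\log(1+s-s^2)+\frac{(1-s)(1-3s)}4 .$$

*Proof.* For $\alpha\ge2$, use a semicircle law. For $s\in[0,1]$, consider the hard-wall law of [6],
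$$\mu_s(y)=\frac{1-s+sy}{2\pi}\sqrt{\frac{4-y}y},\qquad0<y<4.$$
It has mean $1+s$ and variance $1+s-s^2$. With $y=2+2\cos\theta$, its density on $[0,\pi]$ is proportional to $1-(1-s)\cos\theta-s\cos2\theta$. The expansion
$$\log|2\cos\theta-2\cos\theta'|=-\sum_{j\ge1}\frac2j\cos j\theta\cos j\theta'$$
gives $\Sigma(\mu_s)=-(1-s)^2/2-s^2/4$. It also shows that
$$2\int\log|y-z|\,d\mu_s(z)-\tfrac s2y^2-(1-3s)y$$
is constant on $[0,4]$. This function decreases for $y>4$. By concavity, $\mu_s$ maximizes $\Sigma$ among laws on $[0,\infty)$ with its first two moments. Since $D$ is scale invariant, this settles $1\le\alpha\le2$.

The case $s=0$ shows that $\Sigma\le-1/2$ for all laws on $[0,\infty)$ of mean one. Hence $d(\alpha)\ge\frac14-\log\alpha$. For $\alpha<1$, this bound is approached by mixing $\mu_0$ with a mass $\varepsilon$ spread over a unit interval at distance of order $\varepsilon^{-1/2}$. □

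For $\Lambda=[-a,\infty)$, formula (12) thus becomes

$$\mathcal I(a)=\inf_{q>0}\Big\{d(a/\sqrt q)+\inf\{\mathrm{KL}(\nu|\pi):\operatorname{Var}\nu=q,\ m\ge0\}\Big\}. \tag{14}$$

For example, take the feasible set of (1) with unit diagonal, and add the bounds $X_{ij}\le\rho/\sqrt n$ for $i\ne j$. Its volume in the off-diagonal coordinates is $(\rho/\sqrt n)^Ne^{-N(\mathcal I(1)+o(1))}$, where $\pi$ is uniform on $[0,\rho]$. By (12) and (F4), the rate is positive exactly when $\rho>\sqrt3$.

### 6.2 The doubly nonnegative cone

Let $\Phi$ be the standard normal distribution function, and put $\varrho=\varrho(u)=\Phi'(u)/\Phi(u)$.

**Theorem 5** *We have $-N^{-1}\log\omega(\mathcal D^n)\to c_*$, where*
$$\begin{aligned}c_*=\inf_{s\in[0,1],\ u\in\mathbb R}\Big\{&\frac{(1-s)(1-3s)}4-\log\Phi(u)+\frac{u\varrho}2\\&+\frac12\log\Big[(1+s)^2(1-u\varrho-\varrho^2)+(1+s-s^2)(1+u^2+u\varrho)\Big]\Big\}.\end{aligned}$$

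*Proof.* An isotropic Gaussian element of $\mathcal S^n$ has independent entries, with variance $1/n$ off the diagonal and $2/n$ on it. Let $\pi$ be the half-normal law, and put $\Psi(A)=\mathbb P(X+A\succeq0)$. Then
$$\omega(\mathcal D^n)=2^{-N}\,\mathbb E\,\Psi(\operatorname{diag}g),$$
where the $g_i$ are independent centered normal variables of variance $2/n$.

For $a>0$, all $g_i$ exceed $a$ with probability $e^{-Na^2/2+o(N)}$. On this event, $\Psi(\operatorname{diag}g)\ge\Psi(aI)$.

Conversely, log-concavity and symmetry give $\Psi(\operatorname{diag}g)\le\Psi(\bar gI)$. The average $\bar g$ exceeds $a\ge0$ with probability at most $e^{-Na^2/2}$. The function $a\mapsto\Psi(aI)$ is nondecreasing and vanishes for $a\le0$. Partition the range of $\bar g$ into finitely many short intervals and a tail, and apply Theorem 4. Together the two bounds give
$$-\frac1N\log\omega(\mathcal D^n)\ \longrightarrow\ \log2+\inf_{a>0}\{a^2/2+\mathcal I(a)\}.$$

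Shift $\mu$ by $a$, so that both laws live on $[0,\infty)$. Put $\alpha=a/\sqrt q$, $\alpha'=m/\sqrt q$ and $D_0(\nu)=\frac12\log(2\pi eq)-h(\nu)$. The limit is the infimum of
$$D(\mu)+D_0(\nu)+\tfrac12\big(q(1+\alpha^2+\alpha'^2)-1-\log q\big).$$
Minimizing over the common scale of $\mu$ and $\nu$ leaves

$$d(\alpha)+D_0(\nu)+\tfrac12\log(1+\alpha^2+\alpha'^2). \tag{15}$$

By Lemma 7, this expression decreases in $\alpha$ on $(0,1]$ and increases on $[2,\infty)$. So we may take $1\le\alpha\le2$.

The exponential law maximizes $h$ at a fixed mean. If $\alpha'\le1$, replacing $\nu$ by an exponential law therefore lowers $D_0$ by at least $-\log\alpha'$, and does not increase (15). If $\alpha'>1$, the maximizer of $h$ with the given two moments is, up to scale, a normal law $\mathrm N(u,1)$ conditioned to be positive. These laws realize every $\alpha'>1$, and the exponential law is their rescaled limit as $u\to-\infty$.

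The conditioned normal law has variance $v=1-u\varrho-\varrho^2$ and second moment $1+u^2+u\varrho$. It satisfies $D_0=\frac12\log v-\log\Phi(u)+u\varrho/2$. Substituting these values and Lemma 7 into (15) gives the formula. □

Numerically, the minimum occurs near $(s,u)=(0.515,\,0.73)$, and $c_*\approx0.977$. These decimals are not certified and are not used in any proof.

**Table 1** Exponential size of the three cones.

| Cone | $\lim\omega^{1/N}$ |
|---|---|
| $\mathcal S^n_+$ | $3^{-1/2}\approx0.577$ |
| $\mathcal N^n$ | $1/2$ |
| $\mathcal D^n$ | $e^{-c_*}\approx0.377$ |

Independent constraints would give $1/(2\sqrt3)\approx0.289$. The true value is strictly larger, because $1+\alpha^2+\alpha'^2<(1+\alpha^2)(1+\alpha'^2)$ in (15). Both constraints favor a small variance, and the cost of reducing the variance is paid only once.

## 7 Conclusion

For log-concave entries and a spectral interval satisfying Assumption 2, the coupling between the spectral and entrywise copies of a matrix reduces, on the exponential scale, to one equation between variances. This determines the exponential rate of the solid angle of $\mathcal D^n$, and it gives exact rates at speed $n^2$ for non-Gaussian Wigner matrices. We have not proved a full large deviation principle for the spectral measure, and the argument does not cover discrete entries. The other intrinsic volumes of $\mathcal D^n$, including the solid angle of its dual cone, are also not determined here.
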